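# Worst-Case Capacity of Fewest-Packets-in-Flight Routing over FIFO Underlays

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overlay source that cannot see the underlay can still send each packet into the tunnel where it has the fewest packets in flight. We ask how much of the network's capacity this rule is certain to deliver. Our model has Poisson sources, exponential FIFO links shared by all flows, and an underlay that may route at random. If each source has at most $k\ge2$ tunnels, and each tunnel can reach at most $H\ge3$ links, then the guaranteed fraction of capacity lies between $1/(kH)$ and $1/((k-1)H)$. It therefore tends to zero as $H$ grows, even with two tunnels per source. The unstable networks consist of disjoint tandem lines, and they use randomized routes and widely differing link rates. Both bounds extend, up to a factor $\Theta$, to rules that weight the counts by prices whose ratios are at most $\Theta$.

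## 1 Introduction

An overlay routes traffic through a legacy network whose queues it cannot observe. One congestion signal is always available to it: the number of packets that have entered a tunnel and have not yet come out. Singh and Modiano [1] use this signal twice. Their benchmark, Overlay Back Pressure (OBP), picks the tunnel with the smallest count. Their heuristic POC-T picks the tunnel with the smallest product of count and price. They give no guarantee for either rule.

These rules appear to protect themselves. A bad tunnel accumulates packets and then stops receiving them, so a source can waste only as many packets on it as it has in a good tunnel. This suggests that a source with $k$ tunnels loses at most a factor $k$ of capacity, however large the underlay is.

We ask what fraction of capacity is actually guaranteed. The factor $k$ is a valid bound when overload builds up at constant rates. In general a second factor appears, equal to the number of links that a tunnel can reach. The reason is that packets sent in response to a short-lived queue cannot be recalled, and a moving queue provokes this response once at every link that it visits.

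### 1.1 Previous Works

OBP was introduced as a heuristic by Jones, Paschos, Shrader and Modiano [2], and it attained full throughput in their simulations. We study the form used in [1], in which each packet is routed on arrival. Paschos and Modiano [3] gave a throughput optimal policy for tunnels that do not overlap. Rai, Singh and Modiano [4] reported an example in which OBP falls short of capacity, and gave an optimal policy that uses the underlay queue lengths. We know of no earlier guarantee for OBP on overlapping tunnels, and of no example in which its loss is unbounded.

With static routing, the networks considered here have product form and are stable at every load below one [5], [6]. FIFO is known to be unstable at arbitrarily small loads in other models. Bramson [7] uses service rates that depend on the class of a packet. Bhattacharjee, Goel and Lotker [8] and Andrews [9] use adversarial arrivals. All three use networks with cycles. Our example has none of these features, and its only feedback is the routing rule. Like these works, it follows Rybko and Stolyar [10] in exhibiting a cycle that repeats at ever larger scales.

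Shortest-queue routing has been studied in networks [11], with several dispatchers [12], and with travel delays that cause oscillations [13]. In those models the router receives information about the actual queues, whereas an OBP source counts only its own packets.

### 1.2 Contributions

Call the number of links that a tunnel can reach its *span*. Let $K$ be the largest total span of the tunnels of one source. In the model of Section 2 we prove the following.

1. OBP is stable on every network whose load is below $1/K$ (Theorem 1).
2. For $k\ge2$, $H\ge3$ and $1/((k-1)H)<\rho<1$, OBP is unstable on an acyclic network of load at most $\rho$, with at most $k$ tunnels per source and spans at most $H$ (Theorem 2). The network uses randomized routes and has $K=(k-1)H+2$. Hence the constant in $1/K$ is asymptotically sharp.
3. Up to a factor $\Theta$, both results hold for every policy that never uses a tunnel whose count exceeds $\Theta$ times the smallest count of its source. This covers POC-T with price ratios at most $\Theta$, even if the prices are set with full knowledge of the network.

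Section 2 gives the model and its fluid limit. Section 3 proves the guarantee. Section 4 builds the unstable network from three components. Section 5 draws the consequences for OBP and POC-T. The appendices pass from the fluid model to the stochastic one.

## 2 Problem Formulation

### 2.1 System Model

*Underlay:* There are finitely many links. Link $\ell$ has one FIFO queue of unlimited size, shared by all flows. Its transmission times are independent and exponential with rate $\mu_\ell$. We write $Q_\ell(t)$ for its queue length, and $N(t)=\sum_\ell Q_\ell(t)$. The network starts empty. The analysis in [1] instead reserves a fixed share of each link for each flow and bounds the buffers.

*Sources and Tunnels:* Sources $f=1,\dots,F$ generate independent Poisson streams of rates $\lambda_f$. Each source has finitely many tunnels of its own, and we write $\tau\in f$ for them. A packet sent on $\tau$ follows a path of distinct links, drawn independently from a distribution that depends only on $\tau$.

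Let $v_{\tau\ell}$ be the probability that this path contains $\ell$. The span of $\tau$ is the number of links with $v_{\tau\ell}>0$. For a tunnel with a fixed path, this is the hop count. We let $K$ be the maximum over $f$ of the sum of the spans of the tunnels of $f$.

*Routing Policy:* Each packet is assigned a tunnel when it arrives. Let $\hat Q_\tau(t)$ be the number of packets in flight on $\tau$, which we call its *count*, and let
$$\underline Q_f(t)=\min_{\tau\in f}\hat Q_\tau(t).$$

**Definition 1.** Let $\Theta\ge1$. A policy is *$\Theta$-balanced* if there is a constant $b_0$ such that a packet of $f$ is sent on $\tau$ only when $\hat Q_\tau\le\Theta\,\underline Q_f+b_0$. Subject to this, the choice may be randomized and may depend on the entire past of the network.

OBP is 1-balanced, however it breaks ties.

### 2.2 Objective: Find the Guaranteed Fraction of Capacity

A network has *load at most $\rho$* if there are rates $y_\tau\ge0$ with
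$$\sum_{\tau\in f}y_\tau=\lambda_f\quad\text{for all }f,\qquad \sum_\tau y_\tau v_{\tau\ell}\le\rho\mu_\ell\quad\text{for all }\ell. \tag{1}$$
A policy is *stable* if $\limsup_{t\to\infty}t^{-1}\int_0^t\mathbb E N(s)\,ds<\infty$. When $\rho<1$, splitting the traffic at random according to $y$ is stable [5].

The *guarantee* of a policy on a class of networks is the supremum of the $\rho$ such that the policy is stable on every network in the class with load at most $\rho$.

### 2.3 Fluid Model

A *class* $c$ is a tunnel together with one of its paths. A *fluid solution* consists of cumulative tunnel inputs $A_\tau$, and cumulative arrivals $A_{c\ell}$ and departures $D_{c\ell}$ of each class at each link of its path. These functions are Lipschitz and nondecreasing on $[0,\infty)$, and they vanish at 0. The contents $Q_{c\ell}=Q_{c\ell}(0)+A_{c\ell}-D_{c\ell}$ are nonnegative, and they define $Q_\ell$, $\hat Q_\tau$, $\underline Q_f$ and $N$ as before. A link is *backlogged* when $Q_\ell>0$. We require:

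- **(F1)** $\sum_{\tau\in f}A_\tau(t)=\lambda_ft$. The input of a tunnel is divided among its paths according to their probabilities, and fluid leaving a link enters the next link of its path.
- **(F2)** The total output rate of $\ell$ is at most $\mu_\ell$, with equality while $\ell$ is backlogged.
- **(F3)** $D_{c\ell}\big(t+Q_\ell(t)/\mu_\ell\big)=Q_{c\ell}(0)+A_{c\ell}(t)$ for all $t\ge0$.
- **(F4)** For $\tau\in f$, $A_\tau$ is constant on every interval on which $\hat Q_\tau>\Theta\underline Q_f$.

Condition (F3) is the FIFO rule. Fluid solutions are preserved by time shifts, and by scaling time and mass together. They need not be unique, and all our statements apply to every solution.

The next lemma is a uniform version of the usual fluid approximation [6], [14]. It is proved in Appendix A.

**Lemma 1.** *Fix a network, a $\Theta$-balanced policy, and $T,\epsilon>0$. There are $C,c>0$ with the following property. Let $\sigma$ be a finite stopping time, and let $x\ge\max\{1,N(\sigma)\}$ be known at time $\sigma$. Given the past at $\sigma$, with probability at least $1-Ce^{-cx}$ there is a fluid solution $\bar Q$ such that*
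$$\sup_{t\le T}\sum_\ell\big|x^{-1}Q_\ell(\sigma+xt)-\bar Q_\ell(t)\big|\le\epsilon .$$

We will use three facts repeatedly.

**Lemma 2.** *Every fluid solution has the following properties.*

*(a) Fluid entering $\ell$ after time $t$ does not leave before $t+Q_\ell(t)/\mu_\ell$. In particular, a tunnel whose count is zero on an interval brings no fluid to a backlogged link during that interval.*

*(b) Suppose $Q_\ell\le q$ on $[s,t]$, and a set of classes enters $\ell$ at total rate at most $r$. Then its content at $\ell$ at time $t$ is at most its content at time $s$ plus $rq/\mu_\ell$.*

*(c) Suppose $\underline Q_f\le z$ on $[s,t]$ and $\tau\in f$. Then $\hat Q_\tau\le\max\{\hat Q_\tau(s),\Theta z\}$ on $[s,t]$. If the fluid that $\tau$ held at time $s$ has left by time $s'\le t$, then $\hat Q_\tau\le\Theta z$ on $[s',t]$.*

*Proof.* Parts (a) and (b) follow directly from (F3). By (F4), $\hat Q_\tau$ cannot increase while it exceeds $\Theta z$, which gives the first claim of (c). If it exceeded $\Theta z$ throughout $[s,s']$, the tunnel would receive nothing and would be empty at $s'$, a contradiction. This gives the second claim. ∎

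## 3 A Sufficient Condition for Stability

We bound the delays by the peak queue lengths, the counts by the delays, and the peak queue lengths by the counts. Closing a loop of worst-case bounds in this way is the method behind the hop-count conditions for FIFO networks in [15] and [16].

**Lemma 3.** *Suppose the load is at most $\rho$, and $\kappa:=\Theta K\rho<1$. There is a constant $T$ such that every fluid solution has $N(t)=0$ for $t\ge T\,N(0)$.*

*Proof.* Fix an interval $[s,S]$, and let $q_\ell$ be the supremum of $Q_\ell$ on it. With $y$ as in (1), put
$$P=\sum_\ell q_\ell,\qquad d=\sum_\ell\frac{q_\ell}{\mu_\ell},\qquad d_\tau=\sum_\ell v_{\tau\ell}\frac{q_\ell}{\mu_\ell},\qquad m_f=\sum_{\tau\in f}y_\tau d_\tau .$$
By (1), $\sum_fm_f\le\rho P$.

Within $[s,S]$, fluid spends at most $q_\ell/\mu_\ell$ at link $\ell$. A tunnel of $f$ receives fluid at rate at most $\lambda_f$. Summing over its paths gives
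$$\hat Q_\tau(t)\le\lambda_fd_\tau+N(s)\mathbf 1\{t<s+d\}.$$
Averaging over $\tau\in f$ with weights $y_\tau/\lambda_f$, we obtain
$$\underline Q_f(t)\le m_f+N(s)\mathbf 1\{t<s+d\},\qquad t\in[s,S]. \tag{2}$$

By Lemma 2(c), $\hat Q_\tau\le\Theta(m_f+N(s))$ on $[s,S]$. Each $Q_\ell$ is at most the sum of the counts of the tunnels that can reach $\ell$. Therefore $P\le\kappa P+\Theta KF\,N(s)$, that is,
$$P\le\Theta KF\,N(s)/(1-\kappa). \tag{3}$$
This bound does not depend on $S$. We may thus take $S=\infty$, and we write $P(s)$ for the resulting value of $P$.

By (2), $\underline Q_f\le m_f$ from time $s+d$ on. The fluid present at $s+d$ has left by $s+2d$. After that time, Lemma 2(c) gives $\hat Q_\tau\le\Theta m_f$. Summing as before,
$$P(s+2d)\le\kappa P(s),\qquad\text{where } d\le P(s)/\min_\ell\mu_\ell .$$
Iterating, $P$ vanishes by time $2P(0)/((1-\kappa)\min_\ell\mu_\ell)$. The claim follows from (3). ∎

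Together with Lemma 1 this yields our first result. The details are in Appendix B.

**Theorem 1** [Guaranteed Load]. *On a network with load at most $\rho<1/(\Theta K)$, every $\Theta$-balanced policy is stable.*

**Remark 1.** The proof charges a tunnel's whole count to every link that it can reach. For steady overload this is wasteful. Let $\Theta=1$, let each source have at most $k$ tunnels, and suppose a nonzero fluid solution has all its functions proportional to $t$, with $Q_\ell(t)=g_\ell t$.

By (F3), the fraction of a path's fluid that is still in flight is $1-\prod(1+g_\ell/\mu_\ell)^{-1}\le\sum g_\ell/\mu_\ell$, where $\ell$ runs over the path. As in (2), it follows that $\sum_f\underline Q_f\le\rho N$. Every nonzero count equals the corresponding $\underline Q_f$, so $N\le k\rho N$. Hence no such solution exists when $\rho<1/k$.

## 4 Unstable Network Design

Throughout this section, fix $k\ge2$, $H\ge3$, $\Theta\ge1$ and
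$$\frac{\Theta}{(k-1)H}<\rho<1 .$$
The network has three components.

The *amplifier* multiplies a burst. A burst that enters a line of rapidly slowing links sits almost entirely at each link in turn. At each link it delays a source, whose count there rises to about $\rho$ times the size of the burst. That source must then put a matching amount into each of its other tunnels. The result is a larger burst on slower links.

The *gate* converts a slow burst back into a fast one. It is a very fast link, kept just below saturation by a reservoir. A relatively small extra stream makes its queue grow quickly.

The *timer* receives the output of the amplifier. It lets the amplifier empty and the reservoir fill, and then switches on the extra stream.

### 4.1 The Network

*Links:* The timer is a line $T_1\to T_2\to T_3$ with rates $2$, $1$ and $\tfrac12$. The reservoir $B$ and the gate $G$ form a line $B\to G$. The amplifier has levels $1,\dots,J$. Level $i$ consists of $k-1$ disjoint lines of $H$ links each, and the $j$th link of each line has rate $\mu_{i,j}$. Level 0 consists of $G$ alone. Finally, each source $f$ has a *private link* of rate $\lambda_f/\rho+1$, which no other source uses.

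*Sources:* Each source has one *probe tunnel* and one or more *spill tunnels*. A packet on the probe tunnel follows a target path with a small probability, and otherwise crosses only the private link. Spill tunnels have fixed paths. There is a supply source $U$, a trigger source $Y$, and one *relay* for each link of levels $0,\dots,J$.

| Source | Rate | Target path | Probability of target | Spill tunnels |
|---|---|---|---|---|
| $U$ | $\lambda_U=2(\mu_G+\Theta)$ | $(T_2,T_3)$ | $\rho/(4\lambda_U)$ | $(B,G)$ |
| $Y$ | $\lambda_Y=4\eta$ | $(T_3)$ | $\rho/(4\lambda_Y)$ | $(G)$ |
| relay of $\ell$, level $i<J$ | $\rho\mu_\ell/p$ | $(\ell)$ | $p$ | the $k-1$ lines of level $i+1$ |
| relay of $\ell$, level $J$ | $\rho\mu_\ell/p$ | $(\ell)$ | $p$ | $(T_1,T_2)$ |

*Constants:* They are chosen in the following order.

1. Take $\delta\in(0,\frac12]$ so small that $\gamma:=(k-1)Ha>1$, where $a:=\dfrac{(1-\delta)\rho}{(1+\delta)\Theta}$. Put $p=\dfrac{\delta\rho}{2k\Theta}$.
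2. Take $J\ge1$ so large that $\Gamma:=a\gamma^J\ge10^6\Theta^3/\rho$.
3. Put $c_0=\dfrac{10\Theta+1}{1-\rho}$ and $c_{i+1}=\dfrac{1+kH\Theta(1+c_i)}{1-\rho}$, and let
$$\mu_*=\max\Big\{5\Gamma,\ (J+1)\Big(H+\frac1{1-\rho}\Big)c_J\Big\}.$$
4. Let $\eta,\mu_{1,1},\dots,\mu_{1,H},\mu_{2,1},\dots,\mu_{J,H}$ be the decreasing geometric sequence with ratio $\delta a/5$ and last term $\mu_*$.
5. Put $\mu_G=64\Theta\eta^2/\rho$ and $\mu_B=(1-\rho)\mu_G-\eta$. The latter is positive because $(1-\rho)\eta\ge1$.

If every source uses only its probe tunnel, each link $\ell$ carries traffic of rate at most $\rho\mu_\ell$. So the load is at most $\rho$.

Two properties hold in every fluid solution. First, probe fluid enters its target path at rate at most $\rho/4$ for $U$ and for $Y$, and at most $\rho\mu_\ell$ for the relay of $\ell$. Second, each private link drains at rate at least 1 and then stays empty.

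### 4.2 The Amplifier

**Lemma 4.** *Suppose all tunnels of all relays are empty at time 0. If $Q_G(t)\ge x>0$ for some $t\le4x/\eta$, then $T_1$ receives at least $\Gamma x$ during $[0,x]$.*

*Proof.* *Step 1: one relay.* Let $\ell$ belong to one of the levels $0,\dots,J$. Suppose $Q_\ell(t)\ge z>0$, and put $d=z/\mu_\ell$. We claim that each spill tunnel of the relay of $\ell$ receives at least $(1-\delta)\rho z/\Theta$ during $[0,t+d]$.

Suppose that one of them receives less. By Lemma 2(c), all counts of this relay are then strictly below $(1-\delta)\rho z$ on $[0,t+d]$. The first link of each spill tunnel is slower than $\ell$. So each spill tunnel receives at most $z+\mu_\ell d=2z$ during $[t,t+d]$.

The rest of the relay's fluid goes to its probe tunnel. During $[t,t+d]$ that tunnel therefore puts at least
$$p\Big(\frac{\rho\mu_\ell d}{p}-2kz\Big)\ge(1-\delta)\rho z$$
into $\ell$. By Lemma 2(a), all of it is still there at time $t+d$. This contradicts the bound on the counts.

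*Step 2: one line.* Suppose a link $\ell$ of a level $i\ge1$ has received at least $(1+\delta)z$ of spill fluid by time $\delta z/\mu_\ell$. It has served at most $\delta z$ by then, so $Q_\ell(\delta z/\mu_\ell)\ge z$.

At the moment when the spill fluid received first equals $(1+\delta)z$, the queue is at most $(1+\delta)z+\rho\delta z\le3z$. That fluid has therefore left by time $4z/\mu_\ell$. If $\ell'$ is the next link of the line, then $4z/\mu_\ell\le\delta z/\mu_{\ell'}$. So the hypothesis of this step passes from each link of a line to the next.

*Step 3: induction on the level.* Put $x_0=x$ and $x_i=a\gamma^{i-1}x$ for $i\ge1$, and write $\mu_{0,H}=\eta$. We claim that every link $\ell$ of level $i\le J$ has $Q_\ell(t_\ell)\ge x_i$ at some time with
$$t_\ell+x_i/\mu_\ell\le5x_i/\mu_{i,H}. \tag{4}$$
For $i=0$ this is the hypothesis of the lemma, because $\mu_G\ge\eta$.

Assume the claim for level $i$. This level has one link if $i=0$, and $(k-1)H$ links otherwise. Apply Step 1 to each of them with $z=x_i$. By time $5x_i/\mu_{i,H}$, each line of level $i+1$ has received at least $(1+\delta)x_{i+1}$. If $i=J$, the same holds for $T_1$.

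For $i<J$ we have $5x_i/\mu_{i,H}\le\delta x_{i+1}/\mu_{i+1,1}$, since $x_{i+1}\ge ax_i$. Step 2 with $z=x_{i+1}$ then gives the claim for level $i+1$, with $t_\ell=\delta x_{i+1}/\mu_\ell$.

For $i=J$ we have $x_{J+1}=\Gamma x$ and $5x_J/\mu_*\le x$. This proves the lemma. ∎

### 4.3 The Timer

Lemma 4 needs an empty amplifier. A long backlog at $T_1$ provides one, whatever the initial arrangement of the other fluid.

**Lemma 5.** *Suppose the fluid outside $T_1$ at time 0 is at most $m>0$, and $T_1$ is backlogged on $(0,t_1)$, where $14m\le t_1<\infty$. Put $t_2=t_1+Q_{T_2}(t_1)$. Then:*

*(a) on $[14m,t_2]$, only $T_1$, $T_2$ and $B$ can hold fluid, and no fluid enters $T_1$;*

*(b) at time $14m$, the fluid outside $T_1$ is at most $40\Theta m$.*

*Proof.* *Step 1: $T_3$ empties.* By time $m$, the private links are empty and the initial content of $T_2$ has left it. During $(0,t_1)$, $T_2$ receives fluid at rate 2 from $T_1$ and at rate at most $1/4$ from $U$. By (F3), the fluid of $U$ leaves $T_2$ at rate at most $1/8$ on $[m,t_2]$.

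No other fluid continues from $T_2$ to $T_3$. Including $Y$, the input rate of $T_3$ is thus at most $3/8$ on $[m,t_2]$. Also $Q_{T_3}(m)\le3m/2$. Hence $T_3$ is empty on $[13m,t_2]$.

*Step 2: bounds on $[0,14m]$.* On this interval the probe counts of $U$ and $Y$ are at most $m+14m/4\le5m$. By Lemma 2(c), their spill counts are at most $5\Theta m$. If $q$ is the maximum of $Q_G$ on the interval, Lemma 2(b) gives $q\le10\Theta m+m+\rho q$. So $q\le c_0m$.

Suppose the queues of a level $i<J$ are at most $c_im$. The relays of that level have probe counts at most $(1+c_i)m$, and hence spill counts at most $\Theta(1+c_i)m$. The maximum $q$ of a queue of level $i+1$ then satisfies
$$q\le kH\Theta(1+c_i)m+m+\rho q .$$
So $q\le c_{i+1}m$. By induction, all queues of levels $0,\dots,J$ are at most $c_Jm$ on $[0,14m]$.

*Step 3: the levels empty in turn.* On $[13m,t_2]$ the probe count of $Y$ is zero. By Lemma 2(c), its spill count is zero once the fluid present at time $13m$ has left. By Lemma 2(a), $Y$ then brings nothing to $G$ while $G$ is backlogged. The remaining input rate of $G$ is at most $\mu_B+\rho\mu_G=\mu_G-\eta$. So $G$ empties, and it stays empty until $t_2$.

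Once a level $i<J$ is empty, its relays have zero probe counts. By the same argument their spill counts become zero. Each link $\ell$ of level $i+1$ then drains at rate at least $(1-\rho)\mu_\ell$, and stays empty until $t_2$.

By Step 2, each of the $J+1$ levels needs time at most $Hc_Jm/\mu_*$ to clear the spill fluid, and at most $c_Jm/((1-\rho)\mu_*)$ to drain. The total is at most $m$. So all levels are empty on $[14m,t_2]$.

*Step 4: conclusion.* On $[14m,t_2]$ the relays of level $J$ have zero probe counts. A spill tunnel of such a relay receives nothing while its count is positive, and once its count is zero it stays zero. In the latter case it also receives nothing, by Lemma 2(a), because $T_2$ is backlogged on $(0,t_2)$. This proves (a).

For (b), note that $Q_{T_2}(14m)\le m+\frac94\cdot14m$ and $Q_B(14m)\le5\Theta m$. ∎

### 4.4 The Gate

When $T_2$ begins to release fluid that belongs only to $U$, it overloads $T_3$. This pushes $Y$ onto the gate. Source $Y$ owns a very small share of the gate's queue, so a short queue at $T_3$ keeps it there while the gate's queue grows large.

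**Lemma 6.** *Suppose that at time 0 only $T_2$ and $B$ hold fluid, and that $T_2$ holds an amount $w>0$, all belonging to $U$. Suppose also that the probe count of $U$ is at all times at most $\Theta$ times its spill count. Then for every $0<x\le w/(4\Theta)$, $Q_G$ reaches $x$ by time $4x/\eta$.*

*Proof.* Put $u=4x/\eta$, so that $u\le w$. Suppose that $Q_G<x$ on $[0,u]$. We bound from below the three inputs of $G$ during $I=[u/2,u]$.

*From the reservoir.* On $[0,u]$ the probe count of $U$ is at least $w-u/2\ge w/2$. Its spill count is therefore at least $w/(2\Theta)\ge2x$. So $B$ is backlogged, and it sends $\mu_Bu/2$ to $G$ during $I$.

*From the trigger.* By Lemma 2(b), the spill count of $Y$ is at most $\lambda_Yx/\mu_G$ on $[0,u]$. By Lemma 2(c), its probe count is at most $\Theta\lambda_Yx/\mu_G$.

Link $T_2$ feeds $T_3$ at rate 1 on $[0,w]$, so $Q_{T_3}(u/2)\ge u/4$. By Lemma 2(a), everything that enters $T_3$ during $I$ is still there at time $u$. Hence during $I$ the probe tunnel of $Y$ receives at most
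$$\frac{4\lambda_Y}{\rho}\cdot\frac{\Theta\lambda_Yx}{\mu_G}=x .$$
So $Y$ sends at least $2\eta u-x$ to $G$.

*From the relay of $G$.* Its probe count is below $x$, so its spill counts are at most $\Theta x$. The links of level 1 have rates below $\eta$. Its spill tunnels thus receive at most $k(\Theta x+\eta u/2)$ in total during $I$. Since $pk\Theta\le1$, it sends at least $\rho\mu_Gu/2-x-\eta u/2$ to $G$.

Add the three inputs, and subtract the output, which is at most $\mu_Gu/2$. Since $\mu_B+\rho\mu_G=\mu_G-\eta$, we obtain
$$Q_G(u)\ge\eta u-2x=2x,$$
a contradiction. ∎

### 4.5 Putting It All Together

**Lemma 7.** *There is a constant $T$ with the following property. If a fluid solution has $Q_{T_1}(0)\ge0.99\,N(0)>0$, then at some time $t_3\le T\,N(0)$,*
$$N(t_3)\ge3N(0),\qquad Q_{T_1}(t_3)\ge0.996\,N(t_3),$$
*and $N\ge\rho N(0)/40$ on $[0,t_3]$.*

*Proof.* Scale so that $N(0)=1$, and put $m=0.01$.

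*Step 1: the timer runs.* Let $t_1$ be the first time at which $T_1$ is empty. Then $t_1\ge0.495>14m$. By Lemma 5, applied on finite intervals, $T_1$ receives nothing after time $14m$ for as long as it stays backlogged. Its queue at time $14m$ is at most $1+14m\sum_f\lambda_f$. So $t_1$ is bounded by a constant of the network.

Put $g=Q_{T_2}(t_1)$ and $t_2=t_1+g$. Then $t_1\le g\le m+\frac54t_1$. By Lemma 5, $T_1$ is empty and idle on $[t_1,t_2]$. At time $t_2$ only $T_2$ and $B$ hold fluid. The content $w$ of $T_2$ at that time is exactly what $U$ sent to it during $[t_1,t_2]$.

*Step 2: the reservoir fills.* On $[0,t_2]$ the probe count of $U$ is at most $m+t_2/4\le g$, so its spill count is at most $\Theta g$. During $[t_1,t_2]$ its spill tunnel therefore receives at most $(\Theta+\mu_B)g\le\lambda_Ug/2$. It follows that
$$\rho g/8\le w\le g/4,\qquad N(t_2)\le m':=2\Theta g. \tag{5}$$

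Whenever the probe count of $U$ exceeds $\Theta$ times its spill count, all of its fluid goes to the spill tunnel. The probe count then does not increase, while the spill count grows at rate at least $\lambda_U-\mu_G\ge1$. So from time $m$ on, the probe count is at most $\Theta$ times the spill count.

*Step 3: the gate fires.* We may now apply Lemmas 6 and 4, with time origin $t_2$, to every positive $x\le\bar x:=w/(4\Theta)$. They show that $T_1$ receives at least $\Gamma x$ during $[t_2,t_2+x]$. Hence
$$Q_{T_1}(t_2+v)\ge\Gamma\min\{v,\bar x\}-2v,\qquad v\ge0 .$$

By (5), $\bar x\ge\rho m'/(64\Theta^2)$, so $\Gamma\bar x\ge15625\,\Theta m'$. Put $t_3=t_2+14m'$, which is bounded by a constant of the network. Then $T_1$ is backlogged on $(t_2,t_3]$, and
$$Q_{T_1}\ge10^4\,\Theta m'\quad\text{on }[t_2+\bar x,t_3]. \tag{6}$$

*Step 4: the cycle closes.* Apply Lemma 5(b) with time origin $t_2$ and with $m'$ in place of $m$. At time $t_3$, the fluid outside $T_1$ is at most $40\Theta m'$. Together with (6) and $m'\ge0.99$, this gives the two claims about $t_3$.

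It remains to bound $N$ from below. On $[0,t_1]$ we have $N(t)\ge(0.99-2t)^++t\ge0.495$. On $[t_1,t_2]$ the queue of $T_2$ decreases to $w$, and it stays above $w/2\ge\rho/40$ until $t_2+\bar x$. After that, (6) applies. ∎

The cycle ends strictly inside the set of states from which it starts, so it survives random fluctuations. Appendix B uses this to prove the following.

**Theorem 2** [Instability at Small Load]. *Let $k\ge2$, $H\ge3$, $\Theta\ge1$ and $\Theta/((k-1)H)<\rho<1$. There is a network of load at most $\rho$, with randomized routes, such that:*

1. *its links form disjoint directed lines;*
2. *each source has at most $k$ tunnels, which are link-disjoint and have span at most $H$, and $K=(k-1)H+2$;*
3. *under every $\Theta$-balanced policy, $N(t)\to\infty$ almost surely, and $\liminf_{t\to\infty}N(t)/t>0$ with positive probability.*

## 5 Consequences and Possible Extensions

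### 5.1 The Guarantee of OBP

Take $\Theta=1$ in the two theorems. For the second claim below, take $k=2$ and $H=K-2$ in Theorem 2.

**Corollary 1.** *In the model of Section 2, the guarantee of OBP lies in*
$$\Big[\frac1{kH},\ \frac1{(k-1)H}\Big]$$
*on the networks with at most $k\ge2$ tunnels per source and spans at most $H\ge3$. It lies in*
$$\Big[\frac1K,\ \frac1{K-2}\Big]$$
*on the networks in which each source has total span at most $K\ge5$.*

If the spill tunnels are deleted from the network of Section 4, OBP has no choices to make. The network then has product form, and each link has mean queue length at most $\rho/(1-\rho)$. Thus giving each source one additional tunnel can destabilize an arbitrarily lightly loaded network.

### 5.2 Tunnel Prices

Suppose the prices of POC-T are positive, and the ratio of any two prices at a source never exceeds $\Theta$. The policy is then $\Theta$-balanced, whatever rule updates the prices.

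**Corollary 2.** *Let $k\ge2$, $H\ge3$, $\rho<1$ and $1\le\Theta<\rho(k-1)H$. There is a network of load at most $\rho$, with at most $k$ tunnels per source and spans at most $H$, on which POC-T is unstable under every price rule whose ratios are at most $\Theta$.*

Hence no fixed bound on the price ratios works for all underlays, at any positive load. The iteration in [1] allows prices to reach zero, and Corollary 2 does not cover that case.

### 5.3 Restricted Underlays

Theorem 1 holds for all networks in the model, including those with cycles. Theorem 2 uses randomized routes, queues shared between flows, and link rates that differ by large factors. We have not determined whether the guarantee improves when all routes are fixed, when each flow has a reserved share of each link, or when the link rates are comparable.

## 6 Conclusions

On shared FIFO underlays with randomized routing, the fewest-packets-in-flight rule is guaranteed a fraction $(1+o(1))/K$ of capacity as $K\to\infty$, and no more. Here $K$ bounds the total span of a source's tunnels. An analysis of steady overload misses this dependence, because it counts each packet once. A travelling burst is counted again at each link where it pauses, and the network of Section 4 turns this repeated counting into unbounded growth.

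## Appendix A: Proof of Lemma 1

After time $\sigma$, the network is driven by the Poisson arrival processes, a Poisson process of potential services at each link, and an i.i.d. sequence of paths for each tunnel. These inputs are independent of the past.

For $\zeta>0$, call the inputs *typical* if the following two conditions hold.

- Each Poisson process stays within $\zeta x$ of its mean for a time $x/\zeta$.
- For each tunnel, each path and each $n\le x/\zeta$, the number of occurrences of the path among the next $n$ choices is within $\zeta x$ of its mean.

For fixed $\zeta$, the maximal Chernoff inequality shows that the inputs are typical with probability at least $1-Ce^{-cx}$.

We claim that, for some $\zeta>0$ and all large $x$, every trajectory with typical inputs is within $\epsilon$ of a fluid solution on $[0,T]$ after scaling. If not, there is a sequence of counterexamples with $\zeta\to0$ and $x\to\infty$. Scale time and mass by $x$. The initial contents are bounded. The cumulative processes are nondecreasing, and on bounded intervals their increments over a time $h$ are at most $C'h+o(1)$. So a subsequence converges, uniformly on bounded intervals, to Lipschitz functions.

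Typicality gives (F1) and (F2) in the limit. The packets present at a link $\ell$ at a given moment are exactly those removed by its next $Q_\ell$ potential services. These services take time $Q_\ell/\mu_\ell+o(x)$, which gives (F3).

Suppose that $\hat Q_\tau>\Theta\underline Q_f$ on a compact interval in the limit. Far enough along the subsequence, $\hat Q_\tau>\Theta\underline Q_f+b_0$ on the corresponding unscaled interval. No packet enters $\tau$ there, which gives (F4).

The limit is thus a fluid solution, a contradiction. Bounded values of $x$ are covered by increasing $C$. ∎

## Appendix B: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $T>0$ from Lemma 3, and apply Lemma 1 with horizon $2T$ and $\epsilon=1/4$. The approximating fluid solution starts with mass at most $5/4$, so it is empty at time $2T$. Hence $N(\sigma+2Tx)\le x/4$, except with conditional probability $Ce^{-cx}$.

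In all cases, $N$ is bounded on $[\sigma,\sigma+2Tx]$ by $x$ plus a Poisson variable of mean $2Tx\sum_f\lambda_f$. By the Cauchy–Schwarz inequality, there is an $x_*\ge1$ such that the conditional mean of $N(\sigma+2Tx)^2$ is at most $x^2/2$ whenever $x\ge x_*$.

Put $\sigma_0=0$, $Z_i=\max\{N(\sigma_i),x_*\}$ and $\sigma_{i+1}=\sigma_i+2TZ_i$. Then
$$\mathbb EZ_{i+1}^2\le\tfrac12\mathbb EZ_i^2+x_*^2,$$
so $\mathbb EZ_i^2$ is bounded. The expected integral of $N$ over $[\sigma_i,\sigma_{i+1}]$ is at most a constant times $\mathbb EZ_i^2$. Since $\sigma_i\ge2Tx_*i$, we conclude that $\int_0^t\mathbb EN(s)\,ds=O(t)$. ∎

*Proof of Theorem 2.* The bound on the load, and parts 1 and 2, can be read from Section 4.1. We prove part 3.

Call a state *primed* if $Q_{T_1}\ge0.995N>0$. Take $T$ from Lemma 7. Apply Lemma 1 with horizon $2T$ and $\epsilon=\rho/1000$, starting from a primed state with $N=x$. The approximating fluid solution satisfies the hypothesis of Lemma 7. So with conditional probability at least $1-Ce^{-cx}$, the network reaches a primed state with $N\ge2x$ within time $2Tx$, and $N\ge\rho x/50$ until then.

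Start from a primed state of size $x_0$ at a time $\sigma_0$. Let $\sigma_{i+1}$ be the first time after $\sigma_i$ at which the state is primed and $N\ge2x_i$, and put $x_{i+1}=N(\sigma_{i+1})$. The step above succeeds for every $i$ with probability at least
$$1-\sum_{i\ge0}Ce^{-c2^ix_0},$$
which exceeds $1/2$ for large $x_0$. On that event, $\sigma_{i+1}-\sigma_0\le4Tx_i$ and $N\ge\rho x_i/50$ on $[\sigma_i,\sigma_{i+1}]$. Therefore $\liminf N(t)/t\ge\rho/(200T)$.

Next we reach a large primed state from the empty one. Fix a relay of level $J$ and an integer $M$. With positive probability, the next $3M$ events of the Poisson processes are $M$ arrivals at this relay, then $M$ potential services at its target link, and then $M$ at its private link. By Definition 1, at least $(M-b_0-1)/(1+\Theta)$ of the packets go to $T_1$. All the others leave. For large $M$ the resulting state is primed and large. So the event $\mathcal E=\{\liminf N(t)/t>0\}$ has positive probability.

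Finally, from any state with $N\le n$, the network empties before the next arrival with a probability bounded below in terms of $n$. Hence at every stopping time with $N\le n$, the conditional probability of $\mathcal E$ is at least a positive constant depending on $n$. By Lévy's zero–one law, $\mathcal E$ holds almost surely on $\{\liminf N(t)\le n\}$. The two events are disjoint, so the latter has probability zero. As $n$ is arbitrary, $N(t)\to\infty$ almost surely. ∎
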